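\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\G}{Log_A\mathbf{G}}
\newcommand{\gcon}{\mathrel{|\hspace{-0.45em}\simeq}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Cn}{\mathrm{Cn}}
\newcommand{\tru}{\mathit{true}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\On}{\mathit{On}}
\newcommand{\gr}{\mathit{gr}}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{obs}{Observation}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]

\title{The Exact Expressive Power of First-Order $\G$\\ under Free Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ehab and Ismail proposed the graded logic $\G$ as a common framework for non-monotonic reasoning, and encoded in it argument systems with finitely many non-monotonic rules. We determine how far this unification goes for finite theories that quantify over individuals and are interpreted in free (Lindenbaum) algebras. Suppose that the order of the grades is left open and that belief spaces are read off under one guard atom. Then these theories represent exactly the formalisms with a $\Sigma^1_1$ definition, and one telescoping step suffices. This covers infinite computably enumerable argument systems and first-order default theories. We also characterize graded consequence without a guard, among inference relations that are supraclassical, deductively closed, consistency preserving, and invariant under logical equivalence. With the order left open, the relations expressible at some level are exactly the $\Pi^1_1$ ones that are contained in an arithmetical one. With natural-number grades fused by sum and maximum, those expressible at level $n\geq2$ are exactly the $\Sigma^0_{n+2}$ ones. Unrestricted first-order circumscription has no computable translation into either version.
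\end{abstract}

\section{Introduction}

Default logic \cite{reiter}, autoepistemic logic \cite{moore}, circumscription \cite{mccarthy}, and the weighted logics all describe conclusions that may have to be withdrawn, but they use very different machinery. Lin and Shoham \cite{linshoham} introduced argument systems as a common basis for the first three. Ehab and Ismail \cite{ei} aim to include the weighted approaches as well. Their logic $\G$ attaches grades to propositions and draws conclusions by \emph{telescoping}: it repeatedly extracts graded propositions and discards the weakest members of each conflict. They support its universality by an encoding of argument systems that reserves one level of telescoping for each non-empty set of non-monotonic rules. The encoding needs finitely many such rules, whereas a first-order default generally has infinitely many instances. It also does not say what lies beyond the reach of $\G$. So the central question remains: which non-monotonic formalisms does $\G$ unify?

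We answer this question for finite theories that quantify over individuals, under two free valuations. In the \emph{numerical} valuation the grades are the natural numbers with their usual order. In the \emph{open} valuation their order is not fixed, and the ultrafilters in the semantics of $\G$ range over the possible orders. All our translations are modular in the sense of Imielinski \cite{imielinski}: the theory is built once, and facts are added to it unchanged. Under the open valuation, with belief spaces read under one guard atom, $\G$ represents exactly the $\Sigma^1_1$ formalisms (Theorem~\ref{thm:spaces}). One classical sentence, one grading axiom, and one telescoping step are enough. Thus uncertainty about the order of weights can replace the fixed-point constructions of first-order default logic. For graded consequence without a guard, we consider inference relations on consistent premises that satisfy the basic conditions of Definition~\ref{def:inference}. Under the numerical valuation with the sum and maximum operators of \cite{ei}, level $n\geq 2$ expresses exactly the $\Sigma^0_{n+2}$ relations (Theorem~\ref{thm:levels}). Under the open valuation, the relations expressible at some level are exactly the $\Pi^1_1$ relations contained in an arithmetical one (Theorem~\ref{thm:open}). The upper bounds also limit the unification. Numerical grades cannot effectively capture infinite argument systems, and no hyperarithmetically presented valuation effectively captures unrestricted first-order circumscription (Corollary~\ref{cor:limits}).

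We know of no earlier characterization of the expressive power of $\G$. The closest results concern rule-based formalisms. Marek, Nerode, and Remmel \cite{mnr} identify the stable models of finite predicate programs, up to coding, with the paths through recursive trees. Schlipf shows that logic programs define the $\Pi^1_1$ relations over infinite Herbrand universes \cite{schlipf95}, and that circumscription over countably infinite models is $\Pi^1_2$-complete \cite{schlipf87}. Apt and Blair \cite{aptblair} show that stratified programs climb the arithmetical hierarchy. Marek, Treur, and Truszczy\'nski \cite{mtt} study which families of theories are the extensions of a single default theory, and Sauerwald and Beierle \cite{sb} show that iterated belief revision is Turing complete. Our theorems concern a whole map from first-order premises to first-order conclusions, with neither side coded. The proofs borrow Kleene's finite axiomatization theorem \cite{kleene,cv}, the layering of negations from \cite{aptblair}, and Dekker's non-deficiency stages \cite{dekker}. Modifying the query to cope with missing extensions has a precedent in the work of Liberatore \cite{liberatore}.

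Section~\ref{sec:logag} fixes the language and semantics of $\G$. Section~\ref{sec:formalisms} describes the formalisms to be represented. Section~\ref{sec:main} gives the translation and proves the main results, and Section~\ref{sec:conc} concludes.

\section{$\G$}\label{sec:logag}

In $\G$, propositions form a Boolean algebra $\mathcal P$. There is a set $\mathcal G$ of grades, a grading function $\mathfrak g:\mathcal P\times\mathcal G\to\mathcal P$, and an ordering function ${<}:\mathcal G\times\mathcal G\to\mathcal P$. The values of $\mathfrak g$ are \emph{grading propositions}, and those of $<$ are \emph{order propositions}. We follow \cite{ei}, with the conventions listed in Section~\ref{sec:consequence}.

\subsection{First-Order $\G$ Syntax}

A \emph{signature} is a finite set of predicate and function symbols over individuals. Every signature is supplemented by infinitely many \emph{spare constants}. There is no built-in equality between individuals.

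Propositional terms are generated from $\tru$, first-order atoms, and \emph{order atoms} $i\prec j$ (for $i,j\in\N$) by the connectives, quantifiers over individuals, and grading. That is, $\mathbf G(\phi,\gr(t))$ is a propositional term whenever $\phi$ is one and $t$ is an individual term. Here $\gr$ is a function symbol from individuals to grades.

A \emph{theory} is a set of closed propositional terms. A \emph{sentence} is a closed propositional term without $\mathbf G$ and $\prec$. For sentences, $\vdash$, $\Cn$, and consistency have their classical meanings.

\subsection{From Syntax to Free Valuations}

The individuals are the closed individual terms, and $\mathcal G=\N$. Fix, uniformly in the signature, a computable bijection $\#$ from the individuals to $\N$ that gives proper subterms smaller numbers. The term $\gr(t)$ denotes $\#t$.

\begin{definition}
Take a first-order calculus for propositional terms, with the additional rule that from a theorem $\phi\leftrightarrow\psi$ one may infer $\mathbf G(\phi,\gr(t))\leftrightarrow\mathbf G(\psi,\gr(t))$.
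\begin{itemize}\itemsep0pt
\item For the \emph{numerical valuation}, add as axioms the order atoms and negated order atoms that are true in $(\N,<)$.
\item For the \emph{open valuation}, add only the ground instances of the axioms of a strict linear order.
\end{itemize}
In both cases, $\mathcal P$ is the algebra of classes $[\phi]$ of closed propositional terms modulo provable equivalence. We put $\mathfrak g([\phi],\#t)=[\mathbf G(\phi,\gr(t))]$ and $(i<j)=[i\prec j]$.
\end{definition}

Generalization on a fresh spare constant shows that $[\forall x\,\phi]$ is the meet of the $[\phi(t)]$. So every closed $\phi$ denotes $[\phi]$, and we often omit the brackets. The subalgebra generated by the order propositions has one ultrafilter in the numerical case. In the open case its ultrafilters correspond to the linear orders of $\N$.

We refute derivability with \emph{worlds}. A world consists of a term (Herbrand) model, a linear order of $\N$ (the usual one in the numerical case), and a set $\Lambda\subseteq\mathcal P\times\N$. It makes $\mathbf G(\phi,\gr(t))$ true iff $([\phi],\#t)\in\Lambda$. By induction on derivations, every closed instance of a theorem is true in every world. By Henkin's construction, every consistent set of sentences mentioning only finitely many spare constants has a term model.

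\subsection{Graded Consequence}\label{sec:consequence}

Write $F(\mathcal Q)$ for the filter generated by $\mathcal Q\subseteq\mathcal P$. Fix a \emph{top theory} $\mathcal T\subseteq\mathcal P$, an ultrafilter $\mathfrak O$ of the subalgebra generated by the order propositions, and operators $\otimes,\oplus$ from non-empty finite sequences of grades to grades.

\begin{definition}
A proposition $p$ is \emph{graded} in $\mathcal Y\subseteq\mathcal P$ if $\mathfrak g(p,d)\in\mathcal Y$ for some $d$. The set $E^1(\mathcal Y)$ consists of $\mathcal Y$ and the propositions graded in it.

A \emph{chain} of $p$ in $\mathcal Y$ is a sequence of grades $d_1,\dots,d_m$, with $m\geq1$, such that $p_0=p$ and all $p_i=\mathfrak g(p_{i-1},d_i)$ lie in $\mathcal Y$. Its \emph{top} is $p_m$ and its \emph{value} is $\otimes(d_1,\dots,d_m)$. The \emph{fused grade} $\mathfrak f(p)$ is the result of applying $\oplus$ to the values of all chains of $p$, listed in a fixed effective order.
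\end{definition}

The next definition is a variant of safe contraction \cite{am}.

\begin{definition}
A \emph{kernel} of $\mathcal Y$ is a minimal subset $\mathcal X$ with $\bot\in F(\mathcal X)$. A member $p$ of $\mathcal X$ \emph{survives} $\mathcal X$ unless $p$ is graded in $\mathcal Y$ and every $q\in\mathcal X\setminus F(\mathcal T)$ is graded in $\mathcal Y$ with $(\mathfrak f(q)<\mathfrak f(p))\notin\mathfrak O$. The set $\kappa(\mathcal Y)$ consists of the members of $\mathcal Y$ that survive all kernels containing them.
\end{definition}

\begin{definition}
The set $\varsigma(\mathcal Y)$ of \emph{supported} propositions is the least $\mathcal R\supseteq F(\mathcal T)$ that contains $p$ whenever $p$ has a chain in $\mathcal Y$ with top in $F(\mathcal R)$. The \emph{graded filters} are
\[
\mathcal F^0=F(\mathcal T),\qquad \mathcal F^{n+1}=F\bigl(\varsigma(\kappa(E^1(\mathcal F^n)))\bigr),
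\]
where $\mathcal F^{n+1}$ is defined provided that each member of $E^1(\mathcal F^n)$ has finitely many chains there.
\end{definition}

\begin{definition}
Let $\mathcal T$ be the interpretation of a theory $\T$. Call $\mathfrak O$ \emph{admissible} if it contains the order propositions that belong to $\mathcal T$. We write $\T\gcon^n\phi$ if, for every admissible $\mathfrak O$, the filter $\mathcal F^n$ is defined and contains $\phi$.
\end{definition}

With the numerical valuation we always use $\otimes=\mathit{sum}$ and $\oplus=\mathit{max}$, as in the main theorems of \cite{ei}. With the open valuation, any fixed computable operators that are the identity on one-element sequences will do.

Four conventions separate this presentation from the letter of \cite{ei}.
\begin{enumerate}\itemsep0pt
\item We fix a valuation. Ranging over all valuations would admit two-element algebras, where telescoping adds nothing to a proper filter.
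\item In \cite{ei}, $\mathcal P$ is both countable and complete, which would make it finite. We keep countability and require only the meets that interpret quantifiers.
\item Free algebras contain grading chains of every length, so we replace the boundedness assumptions of \cite{ei} by the finiteness proviso above. In our constructions, each graded proposition met during telescoping has exactly one chain, of length one.
\item Chains and fused grades are described only informally in \cite{ei}, and we have spelled them out. We read its kernels as minimal inconsistent sets.
\end{enumerate}

\begin{obs}[cf.\ \cite{ei}]\label{obs:proper}
Under either free valuation, if $F(\mathcal T)$ is proper, then so is every defined $\mathcal F^n$.
\end{obs}
\begin{proof}
A kernel consisting of supported propositions would have members outside $F(\mathcal T)$. All of these would be graded survivors. But one of least fused grade does not survive.
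\end{proof}

\section{Non-Monotonic Formalisms}\label{sec:formalisms}

Fix a signature $L$. The $L$-sentences contain no spare constants, and we identify them with natural numbers through a computable bijection. We use standard facts about the arithmetical and analytical hierarchies \cite{rogers}. A relation is $\Sigma^1_1$ if it has the form ``there is $Y\subseteq\N$ such that $R$'' with $R$ arithmetical, and $\Pi^1_1$ if its complement is $\Sigma^1_1$.

A body of defeasible knowledge may be described by its alternative belief spaces, or by the conclusions that it licenses.

\begin{definition}
A \emph{formalism} $\mathfrak E$ assigns to every consistent set $\Gamma$ of $L$-sentences a family $\mathfrak E(\Gamma)$ of \emph{belief spaces}. These are consistent, deductively closed sets of $L$-sentences containing $\Gamma$. The family may be empty and depends only on $\Cn(\Gamma)$. The formalism is $\Sigma^1_1$ if the relation $E\in\mathfrak E(\Gamma)$ is.
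\end{definition}

\begin{definition}\label{def:inference}
An \emph{inference relation} $C$ assigns to every consistent $L$-sentence $\alpha$ a consistent, deductively closed set $C(\alpha)$ of $L$-sentences containing $\alpha$, with equal values on equivalent sentences. Its complexity is that of the set of pairs $(\alpha,\phi)$ with $\alpha$ consistent and $\phi\in C(\alpha)$.
\end{definition}

\begin{example}\label{ex:default}\normalfont
Let $D$ be a computably enumerable (c.e.) set of closed first-order defaults over $L$, such as the ground instances of finitely many open defaults. Let $\mathfrak E(\Gamma)$ consist of the consistent extensions of $(D,\Gamma)$. Reiter's stagewise characterization of extensions \cite{reiter} is arithmetical, so this formalism is $\Sigma^1_1$.

Likewise, let $A$ be a c.e.\ autoepistemic theory without quantifying-in. The objective parts of the consistent stable expansions of $A\cup\Gamma$ form a $\Sigma^1_1$ formalism, since Moore's fixed-point equation \cite{moore} is arithmetical.
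\end{example}

\begin{example}\label{ex:argument}\normalfont
An argument system \cite{linshoham} has base facts, monotonic rules ($\to$), and non-monotonic rules ($\Rightarrow$). Arguments are finite derivation trees. An \emph{argument structure} is a set of arguments that contains the base facts, is closed under subarguments and monotonic rules, and never supports both $A$ and $\neg A$. Given a set $\Phi$ of formulas, the structure is \emph{complete} if it supports $A$ or $\neg A$ for each $A\in\Phi$.

Suppose that the system and $\Phi$ are c.e. Name each formula $A$ by a distinct ground atom $h_A$ of $L$. Given $\Gamma$, add the base facts $A$ with $\Gamma\vdash h_A$. Let $\mathfrak E(\Gamma)$ consist of the consistent sets
\[
\Cn(\Gamma\cup\{h_A\mid \mathcal A\text{ supports }A\}),\qquad\mathcal A\text{ a complete argument structure}.
\]
This formalism is $\Sigma^1_1$. When $\Gamma$ is a set of atoms $h_A$, the atoms $h_A$ in a belief space name exactly the formulas that its structure supports.
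\end{example}

Telescoping a consistent theory yields a proper filter wherever it is defined, but a default theory may have no extension. We therefore use a ground atom $\ok$ outside $L$ as a \emph{guard}: a filter containing $\neg\ok$ is discarded.

\begin{definition}
Let $\T$ be a theory in a signature extending $L$.
\begin{enumerate}\itemsep0pt
\item $\T$ \emph{represents} $\mathfrak E$ at level $n$ if, for every consistent $\Gamma$, the filters $\mathcal F^n$ of $\T\cup\Gamma$ are defined for all admissible $\mathfrak O$, and $\mathfrak E(\Gamma)$ consists exactly of the sets
\[
\{\phi\text{ an $L$-sentence}\mid(\ok\supset\phi)\in\mathcal F^n\}
\]
obtained from those filters that do not contain $\neg\ok$.
\item $\T$ \emph{expresses} $C$ at level $n$ if, for all $L$-sentences $\alpha,\phi$ with $\alpha$ consistent, $\phi\in C(\alpha)$ iff $\T\cup\{\alpha\}\gcon^n\phi$.
\end{enumerate}
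\end{definition}

If $\T$ represents $\mathfrak E$, then $\phi$ lies in all members of $\mathfrak E(\Gamma)$ iff $\T\cup\Gamma\gcon^n\ok\supset\phi$. The second notion uses no guard.

\section{Non-Monotonic Formalisms in $\G$}\label{sec:main}

We first show how a finite theory can run an infinite list of graded rules. We then write such lists for belief spaces and for inference relations.

\subsection{From Graded Programs to Finite Theories}

Extend $L$ to $L^+$ by two groups of fresh symbols. The first consists of a constant and a unary function, which give numerals $\bar i$, and a unary predicate $\mathit{Flag}$. The atoms $\mathit{Flag}(\bar i)$ are called \emph{flags}, and we give them convenient names, including $\ok$. The second is a relational signature with a $\Pi^0_1$-complete satisfiability problem. Its sentences are called \emph{tests}.

\begin{obs}\label{obs:indep}
A consistent set of $L$-sentences, a consistent set of tests, and a truth assignment to the flags always have a common model.
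\end{obs}
\begin{proof}
Take the product of three models, with each symbol reading only its own coordinate. Function symbols take fixed values in the other coordinates. Each projection preserves the equality-free sentences of its own signature.
\end{proof}

\begin{definition}
A \emph{program} $\Pi$ is a c.e.\ set of \emph{rules} $r=(\gamma_r,\beta_r,d_r)$. The \emph{condition} $\gamma_r$ and the \emph{content} $\beta_r$ are $L^+$-sentences, and $d_r\in\N$ is the \emph{grade}. A rule is \emph{void} if its content is inconsistent. Write $\beta[S]$ for the set of contents of $S\subseteq\Pi$.

The \emph{run} of $\Pi$ on a consistent set $\Gamma$ of $L$-sentences, under a linear order $\lhd$ of $\N$, starts from $S_0=\varnothing$. Step $k\geq1$ is as follows.
\begin{enumerate}\itemsep0pt
\item The set of \emph{active} rules is $A_k=\{r\mid\Gamma\cup\beta[S_{k-1}]\vdash\gamma_r\}$.
\item A \emph{conflict} is a minimal $K\subseteq A_k$ with $\beta[K]$ inconsistent. Removing from $A_k$ all rules that have $\lhd$-least grade in some conflict leaves $U_k$.
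\item $S_k$ is the least $S\subseteq U_k$ containing every $r\in U_k$ with $\Gamma\cup\beta[S]\vdash\gamma_r$.
\end{enumerate}
The step is \emph{clean} if
\begin{enumerate}\itemsep0pt
\item[(C1)] $\Gamma\cup\beta[K]$ is consistent whenever $K\subseteq A_k$ and $\beta[K]$ is consistent; and
\item[(C2)] $\Gamma\cup\beta[S_{k-1}]\cup\{\neg\gamma_r\mid r\text{ void},\ d_r\neq0\}$ is consistent.
\end{enumerate}
\end{definition}

A rule $r\in U_k$ lies in $S_k$ iff $\Gamma\cup\beta[S_k]\vdash\gamma_r$. Since $U_k$ contains no conflict, $\Gamma\cup\beta[U_k]$ is consistent after a clean step.

\begin{example}\normalfont
Let $r_1=(\mathit{Bird},\mathit{Flies},5)$, $r_2=(\mathit{Penguin},\neg\mathit{Flies},10)$, and $r_3=(\mathit{Flies},\mathit{Migrates},5)$, with the usual order. On $\{\mathit{Bird}\}$ we get $S_1=\{r_1\}$ and $S_2=\{r_1,r_3\}$. On $\{\mathit{Bird},\mathit{Penguin}\}$, the conflict $\{r_1,r_2\}$ removes $r_1$, and $S_k=\{r_2\}$ for all $k\geq1$. All these steps are clean.
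\end{example}

We need the following theorem of Kleene \cite{kleene} and of Craig and Vaught \cite{cv}.
\begin{quote}
\emph{For every c.e.\ set $H$ of equality-free sentences in a finite signature, there is an equality-free sentence $\eta$, with additional predicate symbols, whose consequences in the original signature are exactly those of $H$.}
\end{quote}
The version with equality, for theories without finite models, is reproved in \cite[Theorem~3.1]{pv}. To obtain the form above from it, add the axioms of infinity to $H$, which adds no equality-free consequence. Then replace equality in the resulting sentence by a fresh predicate with congruence axioms.

\begin{definition}\label{def:translation}
Identify rules with their code numbers. With fresh predicates $B$ and $\On$, let
\[
H=\{B(\bar r)\supset\beta_r,\ \ \gamma_r\supset\On(\bar r,\overline{d_r})\mid r\in\Pi\},
\]
and let $\eta$ be given by the theorem just quoted. The \emph{translation} of $\Pi$ is
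\[
\T_\Pi=\bigl\{\eta,\ \ \forall x\forall y\,[\On(x,y)\supset\mathbf G(\eta\wedge B(x),\gr(y))]\bigr\}.
\]
An ultrafilter $\mathfrak O$ \emph{induces} the order in which $d\lhd d'$ iff $(\#\bar d<\#\overline{d'})\in\mathfrak O$.
\end{definition}

The numerical valuation induces the usual order, and the open valuation induces every linear order. For consistent $\Gamma$, every $\mathfrak O$ is admissible for $\T_\Pi\cup\Gamma$, since its members are satisfiable and their truth in a world does not depend on the order.

The copy of $\eta$ under $\mathbf G$ has a purpose. Kernels are formed in a set containing all of $F(\mathcal T)$, so a conflict with the top theory can spread. If $\neg q\in F(\mathcal T)$, then $\{p,q,\neg(p\wedge q)\}$ is a kernel for any graded $p$ logically independent of a graded $q$. Together with (C1), the copy of $\eta$ makes every relevant conflict a logical contradiction, which cannot be enlarged in this way.

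\begin{proposition}\label{prop:simulation}
Fix either free valuation and any $\mathfrak O$. Suppose that the first $n$ steps of the run of $\Pi$ on $\Gamma$ under the induced order are clean. Then the filter $\mathcal F^n$ of $\T_\Pi\cup\Gamma$ is defined and is generated by $\T_\Pi\cup\Gamma\cup\{B(\bar r)\mid r\in S_n\}$. An $L^+$-sentence lies in it iff it follows from $\Gamma\cup\beta[S_n]$.
\end{proposition}
\begin{proof}
Let $\mathcal T$ interpret $\T_\Pi\cup\Gamma$. Put $p_t=[\eta\wedge B(t)]$ for each closed individual term $t$, and put
\[
b_r=p_{\bar r},\qquad e_r=\#\overline{d_r},\qquad W_S=F(\mathcal T\cup\{b_r\mid r\in S\}).
\]

We use one model construction repeatedly. Given a term model $M$ for $L^+$, make $\On$ true exactly of the pairs $(\bar r,\overline{d_r})$ with $M\models\gamma_r$. Make $B$ true of any set of terms that contains the numeral of a rule $r$ only if $M\models\beta_r$. This \emph{expansion} satisfies $H$. Let $\Delta$ be a set of sentences true in it, mentioning finitely many spare constants. Conservativity extends to spare constants by quantifying them away, so $\Delta\cup\{\eta\}$ is consistent and has a term model. This gives three facts.

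\smallskip
(a) \emph{For finite $K$, $\prod_{r\in K}b_r=\bot$ iff $\beta[K]$ is inconsistent. If $t$ is not the numeral of a void rule, then $p_t$ differs from $\bot$ and from every other $p_{t'}$. No $p_t$ is a grading proposition.}

The first claim follows from $\eta\vdash H$ and the expansion. For the second, make $B$ true of $t$ alone. The third holds because the truth of $p_t$ in a world does not depend on $\Lambda$.

\smallskip
(b) \emph{An $L^+$-sentence lies in $W_S$ iff it follows from $\Gamma\cup\beta[S]$. No $b_r$ lies in $F(\mathcal T)$.}

The ``if'' direction follows from $\eta\vdash H$. For the rest, use an expansion in which $B$ holds exactly of the numerals of $S$, taking $S=\varnothing$ for the last claim. Pass to a term model of $\eta$ as above and take $\Lambda=\mathcal P\times\N$, which makes the grading axiom true.

\smallskip
(c) \emph{$\mathfrak g(p,e)\in W_S$ iff the set $\Gamma\cup\beta[S]\cup\{\neg\gamma_r\mid(b_r,e_r)=(p,e)\}$ is inconsistent.}

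If the set is inconsistent, then $W_S$ contains a finite disjunction of the corresponding atoms $\On(\bar r,\overline{d_r})$, and hence $\mathfrak g(p,e)$. If it is consistent, let $u$ be the term with $\#u=e$. An expansion of a term model of the set satisfies
\[
\Delta=\Gamma\cup\{B(\bar r)\mid r\in S\}\cup\{\neg\On(t,u)\mid p_t=p\}.
\]
By (a), $\Delta$ mentions finitely many spare constants. Take a term model of $\Delta\cup\{\eta\}$, and let $\Lambda$ contain all pairs except $(p,e)$. This world satisfies the generators of $W_S$ and falsifies $\mathfrak g(p,e)$.

\smallskip
We now prove $\mathcal F^k=W_{S_k}$ by induction on $k\leq n$. The case $k=0$ is immediate. For $k\geq1$, put $\mathcal Y=E^1(W_{S_{k-1}})$. By (a) and (c), the propositions graded in $W_{S_{k-1}}$ are the $b_r$ for non-void $r\in A_k$, each with the single grade $e_r$, and possibly $\bot$. By (C2), the only possible grade of $\bot$ is $\#\bar0$. None of these is a grading proposition. Hence they are also all the propositions graded in $\mathcal Y$, and each has exactly one chain. So $\mathcal F^k$ is defined. If $\bot$ is present, it lies only in the kernel $\{\bot\}$ and does not survive. Correspondingly, a void rule lies only in a singleton conflict.

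Suppose that some $b_r\neq\bot$ does not survive a kernel $\mathcal X$. Then $\mathcal X$ consists of members of $F(\mathcal T)$ and the $b_{r'}$ for $r'$ in a set $K$ of non-void active rules. By (b), $\Gamma\cup\beta[K]$ is inconsistent. By (C1), so is $\beta[K]$. By (a) and minimality, $\mathcal X=\{b_{r'}\mid r'\in K\}$ and $K$ is a conflict. Conversely, every conflict of non-void rules gives such a kernel. This kernel is disjoint from $F(\mathcal T)$, so precisely its members of least grade fail to survive it.

Thus the graded survivors are the $b_r$ with $r\in U_k$. All grading propositions of $\mathcal Y$ are ungraded and survive. For $S\subseteq U_k$ and $r\in U_k$, facts (a) and (c) say that $\mathfrak g(b_r,e_r)\in W_S$ iff $\Gamma\cup\beta[S]\vdash\gamma_r$. So the two definitions of support agree, and
$\varsigma(\kappa(\mathcal Y))=F(\mathcal T)\cup\{b_r\mid r\in S_k\}$.
This completes the induction. The last assertion follows from (b).
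\end{proof}

The next proposition supplies all our upper bounds. Its first part is not restricted to the first-order fragment or to free valuations.

\begin{proposition}\label{prop:upper}\leavevmode
\begin{enumerate}\itemsep0pt
\item Consider any $\G$ language and any valuation with $\mathcal P$ and $\mathcal G$ countable. Let $V\subseteq\N$ code its operations, its interpretation of closed terms, and $\otimes,\oplus$. Then ``$\mathcal F^n$ is defined'' and ``$p\in\mathcal F^n$'' are arithmetical in $V,\T,\mathfrak O$, by formulas computable from $n$. Hence $\T\gcon^n\phi$ is a $\Pi^1_1$ relation of $V,\T,n,\phi$.
\item Under the numerical valuation, there is for each $n$ a $\Sigma^0_{n+2}$ relation of finite theories and terms that agrees with $\phi\in\mathcal F^n$ whenever $\mathcal F^n$ is defined.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) Kernels and chains are finite. Membership in a generated filter and in $\varsigma(\mathcal Y)$ is witnessed by a finite derivation. So each step is given by one arithmetical definition, which we iterate $n$ times. Admissibility is arithmetical, and satisfaction of arithmetical formulas with set parameters is $\Delta^1_1$. Quantifying universally over $\mathfrak O$ gives a $\Pi^1_1$ relation.

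(2) The filter $\mathcal F^0$ is $\Sigma^0_1$, and hence $\Sigma^0_2$. Suppose that $\mathcal F^k$ is $\Sigma^0_m$ with $m\geq2$. Then so is $\mathcal Y=E^1(\mathcal F^k)$. Let $h(q,d)$ say that $q$ has a chain in $\mathcal Y$ of value at least $d$. Let $\mathit{Out}(p,d)$ say that $p$ belongs to a kernel of $\mathcal Y$ each of whose members $q$ satisfies $q\in F(\mathcal T)$ or $h(q,d)$. Minimal inconsistency is the conjunction of a $\Sigma^0_1$ and a $\Pi^0_1$ condition, so both relations are $\Sigma^0_m$.

Since $\oplus=\mathit{max}$, a graded $p$ is discarded iff $\mathit{Out}(p,\mathfrak f(p))$. Moreover, $\mathit{Out}(p,d)$ remains true when $d$ decreases. Therefore
\[
p\in\kappa(\mathcal Y)\iff\bigl(p\in\mathcal Y\wedge\neg h(p,0)\bigr)\ \vee\ \exists d\,\bigl(h(p,d)\wedge\neg\mathit{Out}(p,d)\bigr),
\]
which is $\Sigma^0_{m+1}$. Support and filter generation add only finite derivations that use membership in $\kappa(\mathcal Y)$ positively. So $\mathcal F^{k+1}$ is $\Sigma^0_{m+1}$.
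\end{proof}

Both free valuations have arithmetical codes $V$, uniformly in the signature.

\subsection{Belief Spaces}

The idea of the first theorem is to let the order of the grades guess a belief space together with a witness for it. The kernels then check the whole guess in one step.

\begin{theorem}\label{thm:spaces}
Under the open valuation, the following are equivalent for a formalism $\mathfrak E$.
\begin{enumerate}\itemsep0pt
\item $\mathfrak E$ is $\Sigma^1_1$.
\item Some finite theory represents $\mathfrak E$ at some level.
\item Some theory $\T_\Pi$ represents $\mathfrak E$ at level $1$, and $\mathcal F^k=\mathcal F^1$ for all $k\geq1$, all consistent $\Gamma$, and all $\mathfrak O$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (3) implies (2). Under (2), the relation $E\in\mathfrak E(\Gamma)$ asserts the existence of an $\mathfrak O$ with a property that is arithmetical by Proposition~\ref{prop:upper}. So (2) implies (1).

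Assume (1). For $X\subseteq\N$ and $j<3$, put $X_j=\{i\mid 3i+j\in X\}$. By the normal form for $\Sigma^1_1$ relations, there is a $\Pi^0_2$ class $\mathcal K$ such that
\[
E\in\mathfrak E(\Gamma)\iff\text{some }X\in\mathcal K\text{ has }X_0=\Cn(\Gamma)\text{ and }X_1=E.
\]
Choose uniformly c.e.\ sets $V_m$ of binary strings such that $X\in\mathcal K$ iff every $V_m$ contains an initial segment of the characteristic sequence of $X$.

Using distinct flags $x_j,a_m,y_{m,\sigma,i},t_\chi,\ok$, let $\Pi$ consist of the following rules.
\begin{enumerate}\itemsep2pt
\item[(i)] For each $j$: $(\tru,x_j,j+1)$ and $(\tru,\neg x_j,0)$.
\item[(ii)] For each $m$: $(\tru,a_m,0)$. For each $\sigma\in V_m$: the rules $(\tru,y_{m,\sigma,i},2i+\sigma(i)+1)$ for $i<|\sigma|$, and
$\bigl(\tru,\neg(a_m\wedge\bigwedge_{i<|\sigma|}y_{m,\sigma,i}),0\bigr)$.
\item[(iii)] For each $L$-sentence $\chi$: $(\tru,t_\chi,0)$ and $(\chi,\neg t_\chi,0)$.
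\item[(iv)] For all $i,m,\chi$, with $z_i$ abbreviating $x_{2i+1}$:
\[
\begin{array}{ll}
(\tru,\ \ok\supset(x_{2i}\leftrightarrow\neg x_{2i+1}),\ 0),&(\tru,\ \ok\supset\neg a_m,\ 0),\\[2pt]
(\chi,\ \ok\supset z_{3\chi},\ 0),&(\tru,\ \ok\supset\neg(z_{3\chi}\wedge t_\chi),\ 0),\\[2pt]
(\tru,\ \ok\supset(z_{3\chi+1}\supset\chi),\ 0).&
\end{array}
\]
\end{enumerate}

No rule is void. Making $\ok$ false satisfies all contents in (iv), and the other contents mention only the other flags. So no rule of (iv) lies in a conflict. By Observation~\ref{obs:indep}, every consistent set of contents is consistent with every consistent set of $L$-sentences. Hence every step is clean, and the active rules are always those with $\Gamma\vdash\gamma_r$. Thus $S_k=U_1$ for all $k\geq1$, and $\mathcal F^k=\mathcal F^1$ by Proposition~\ref{prop:simulation}.

Call $j$ \emph{high} if $0\lhd j+1$. The conflicts are the pairs in (i), the pairs in (iii) with $\Gamma\vdash\chi$, and one set for each $m$ and $\sigma\in V_m$. The last consists of the rule for $a_m$ and all rules belonging to $m,\sigma$. Consequently:
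\begin{itemize}\itemsep0pt
\item $\beta[S_1]$ contains $x_j$ if $j$ is high, and $\neg x_j$ otherwise;
\item $a_m\notin\beta[S_1]$ iff some $\sigma\in V_m$ has $2i+\sigma(i)$ high for all $i<|\sigma|$;
\item $t_\chi\in\beta[S_1]$ iff $\Gamma\nvdash\chi$, and $\neg t_\chi\notin\beta[S_1]$.
\end{itemize}

Say that $\lhd$ \emph{certifies} $X$ if $X\in\mathcal K$, $X_0=\Cn(\Gamma)$, and the high numbers are exactly the numbers $2i+X(i)$. Put $\Delta=\Gamma\cup\beta[S_1]\cup\{\ok\}$.

Suppose that $\Delta$ is consistent. By the first kind of rule in (iv), exactly one of $2i$ and $2i+1$ is high for each $i$, and this determines a set $X$. By the second, no $a_m$ lies in $\beta[S_1]$, so $X\in\mathcal K$. By the third and fourth, $X_0=\Cn(\Gamma)$. Thus $\lhd$ certifies $X$.

Conversely, suppose that $\lhd$ certifies $X$. Then $X_1\in\mathfrak E(\Gamma)$, and $\Delta\vdash X_1$ by the fifth kind of rule. Take any model of $X_1$. Make $\ok$ and all $y_{m,\sigma,i}$ true, and all $a_m$ false. Make $x_j$ true iff $j$ is high, and $t_\chi$ true iff $\Gamma\nvdash\chi$. The combined model satisfies $\Delta$. So $\Delta$ is consistent, and its $L$-consequences are exactly $X_1$.

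Finally, any set of numbers is the set of high numbers of some linear order. Hence every belief space is $X_1$ for some certified $X$. Proposition~\ref{prop:simulation} now gives (3).
\end{proof}

The theorem applies to Examples~\ref{ex:default} and~\ref{ex:argument}, even when there are continuum many belief spaces. In fact, one theory serves for all of them.

\begin{cor}
For each $L$ there is a finite theory $\mathbb U$ such that, under the open valuation, every $\Sigma^1_1$ formalism over $L$ is represented at level $1$ by $\mathbb U$ together with one ground atom.
\end{cor}
\begin{proof}
Extend $L$ by a fresh predicate and fresh numerals, giving atoms $I_e$. Let $(R_e)$ be a universal enumeration of the binary $\Sigma^1_1$ relations on sets. Whenever $\Gamma\subseteq E$ are consistent, deductively closed sets of $L$-sentences and $R_e(\Gamma,E)$ holds, declare $\Cn(E\cup\{I_e\})$ a belief space of every set equivalent to $\Gamma\cup\{I_e\}$. Such a set determines $e$ and $\Gamma$, and $I_e$ adds no $L$-consequences. This defines a $\Sigma^1_1$ formalism, to which Theorem~\ref{thm:spaces} applies.
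\end{proof}

\subsection{Inference Relations}

Without a guard, wrong candidate conclusions can conflict with right ones and remove them. To control this, we separate computation from conclusions.

\begin{definition}
A \emph{network} is a program made of the following parts, where no flag is introduced by two parts.
\begin{itemize}\itemsep0pt
\item A \emph{plain flag} $q$ has a single rule $(\gamma,q,0)$.
\item A \emph{gate} $a$ has the rule $(\tru,a,0)$ and a set of \emph{inhibitors} $(\gamma,\theta)$, where $\theta$ is a test. Each inhibitor contributes the rule $(\gamma,\neg a\wedge\theta,0)$. We omit $\theta$ when it is $\tru$.
\item A \emph{sensor} $x_j$ has the rules $(\tru,x_j,j+1)$ and $(\tru,\neg x_j,0)$.
\item An \emph{output} is a rule whose content is an $L$-sentence and whose condition is \emph{positive}, that is, built from flags by $\wedge$ and $\vee$.
\end{itemize}
A flag is \emph{on} at step $k$ if it lies in $\beta[S_k]$. A positive formula \emph{holds} at step $k$ if it is true when exactly these flags are true.
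\end{definition}

In what follows, $\Gamma=\{\alpha\}$ with $\alpha$ consistent, and $X=\{j\mid0\lhd j+1\}$.

\begin{lemma}\label{lem:network}
Consider step $k\geq1$ of a network whose earlier steps are clean.
\begin{enumerate}\itemsep0pt
\item A conflict containing an output contains only outputs. Rules of plain flags lie in no conflict, and no inhibiting rule lies in $U_k$. A sensor contributes $x_j$ to $\beta[S_k]$ if $j\in X$, and $\neg x_j$ otherwise.
\item A gate is on iff it has no inhibitor $(\gamma,\theta)$ with $\theta$ consistent and $\Gamma\cup\beta[S_{k-1}]\vdash\gamma$.
\item If the content of every active output is consistent and entails $\alpha$, then the step is clean.
\item If the step is clean, then $\Gamma\cup\beta[S_k]$ entails a positive formula iff it holds at step $k$. It entails an $L$-sentence iff that sentence follows from $\alpha$ and the contents of the outputs in $S_k$. This is also true for $k=0$.
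\end{enumerate}
\end{lemma}
\begin{proof}
By Observation~\ref{obs:indep}, a set of contents is inconsistent iff its $L$-sentences are inconsistent, or its tests are, or it has two complementary flag literals as conjuncts. So no conflict mixes outputs with other rules, plain flags are in no conflict, and a sensor rule conflicts only with its partner.

A conflict containing the rule of a gate $a$ is a pair with contents $a$ and $\neg a\wedge\theta$. Such a pair of active rules is a conflict iff $\theta$ is consistent, and then both rules are removed. If $\theta$ is inconsistent, the inhibiting rule is void and is removed alone. This proves (1) and (2).

Thus $\beta[S_k]$ consists of flag literals and $L$-sentences, and (4) follows from Observation~\ref{obs:indep}.

For (3), the $L$-part of a consistent set of active contents is empty or entails $\alpha$, which gives (C1). A void rule of positive grade is an output, and is inactive by hypothesis. A model of $\Gamma\cup\beta[S_{k-1}]$ in which only the flags on at step $k-1$ are true falsifies the conditions of all such rules. This gives (C2).
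\end{proof}

All networks below contain a \emph{clock}, with the rules $(\tru,c_1,0)$ and $(c_j,c_{j+1},0)$ for as many $j$ as are needed. The flag $c_j$ is on exactly from step $j$ onwards. Here and in the next two lemmas, an assertion about step $k$ assumes that the earlier steps are clean. We verify this by induction when the outputs are added.

\begin{lemma}\label{lem:sets}
Let $j\geq1$. Suppose that $P\subseteq\N$ is $\Pi^0_{j+1}$, or that $j\geq2$ and $P$ is defined by a fixed $\Pi^0_{j-1}$ formula with parameter $X$. Then we can add gates $f_i$ for $i\in\N$, with auxiliary parts, such that $f_i$ is on at steps $1,\dots,j-1$, and at each step $k\geq j$ it is on iff $i\in P$.
\end{lemma}
\begin{proof}
If $j=1$, choose computably tests $\theta_{i,w}$ such that $i\notin P$ iff some $\theta_{i,w}$ is consistent. Give $f_i$ the inhibitors $(\tru,\theta_{i,w})$.

If $j=2$ and $P$ is $\Pi^0_1$ in $X$, then $i\notin P$ iff $X$ extends a string in a certain c.e.\ set, uniformly in $i$. Add the sensors. For each such string, inhibit $f_i$ by the conjunction of $c_1$ with the sensor literals describing the string.

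In the remaining cases, $i\notin P$ iff $\langle i,w\rangle\in P'$ for some $w$, where the lemma applies to $P'$ with $j-1$. Let $f'$ be the gates for $P'$, and give $f_i$ the inhibitors $c_{j-1}\wedge f'_{\langle i,w\rangle}$. Lemma~\ref{lem:network} gives the claim in each case.
\end{proof}

The network must also recognize its premise, and remember it after conclusions have been added.

\begin{lemma}\label{lem:premise}
Suppose that no output is active at step $1$. We can add parts and compute positive formulas $\mu_\delta$, one for each $L$-sentence $\delta$, such that at every step $k\geq1$, $\mu_\delta$ holds iff $\delta$ is equivalent to $\alpha$.
\end{lemma}
\begin{proof}
Add the rule $(\delta,q_\delta,0)$. Add a gate $o_\delta$ with an inhibitor $(\chi,\theta_{\delta,\chi})$ for every $L$-sentence $\chi$, where the test $\theta_{\delta,\chi}$ is consistent iff $\delta\nvdash\chi$. The $L$-sentences derivable after steps $0$ and $1$ are those of $\Cn(\alpha)$. So at steps $1$ and $2$, $q_\delta$ is on iff $\alpha\vdash\delta$, and $o_\delta$ is on iff $\delta\vdash\alpha$.

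Add a gate $\mathit{early}$ inhibited by $c_2$. It is on at steps $1$ and $2$ only. Put
\[
\mu_\delta=(\mathit{early}\wedge q_\delta\wedge o_\delta)\vee(c_2\wedge u_\delta),
\]
where the gate $u_\delta$ is inhibited by a gate $v_\delta$, which in turn is inhibited by $\mu_\delta$.

At step $1$, $c_2$ is off and $v_\delta$ is on. Hence $u_\delta$ is off at step $2$. So $\mu_\delta$ has the required value at steps $1$ and $2$. For $k\geq3$, $\mu_\delta$ holds at step $k$ iff $u_\delta$ is on at step $k$, iff $v_\delta$ is off at step $k-1$, iff $\mu_\delta$ holds at step $k-2$.
\end{proof}

The last lemma arranges that wrong candidates never defeat right ones. It uses Dekker's non-deficiency stages \cite{dekker}. Call a member of a sequence of sentences \emph{persistent} if every later member entails it.

\begin{lemma}\label{lem:persistent}
Let $n\geq1$ and let $C$ be a $\Sigma^0_{n+2}$ inference relation. With oracle $\emptyset^{(n)}$ one can compute, from a consistent $\delta$, a sequence $\psi^\delta_0,\psi^\delta_1,\dots$ of consistent $L$-sentences entailing $\delta$, whose persistent members axiomatize $C(\delta)$. Equivalent sentences $\delta$ give the same sequence.
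\end{lemma}
\begin{proof}
The oracle decides $\vdash$, so first replace $\delta$ by the least equivalent sentence. By Post's theorem,
\[
\phi\in C(\delta)\iff\exists u\,\forall v\,R(\delta,\phi,u,v)
\]
for some $R$ computable in the oracle. For $j=\langle\phi,u\rangle$, put $\phi_j=\phi$, and call $j$ \emph{bad} if $R(\delta,\phi,u,v)$ fails for some $v$. There are infinitely many bad numbers, since $C(\delta)$ is consistent. Using the oracle, enumerate them without repetition as $k_0,k_1,\dots$, and put
\[
\chi_s=\delta\wedge\bigwedge\{\phi_j\mid j<k_s,\ j\notin\{k_0,\dots,k_s\}\}.
\]

Call $s$ \emph{true} if $k_t>k_s$ for all $t>s$. There are infinitely many true $s$, and their values $k_s$ are unbounded. If $s$ is true, then the indices $j$ used in $\chi_s$ are exactly the numbers below $k_s$ that are not bad. So $\chi_s\in C(\delta)$, and every later $\chi_t$ entails $\chi_s$. The $\chi_s$ with $s$ true therefore axiomatize $C(\delta)$.

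Delete the inconsistent $\chi_s$ and renumber the rest as $\psi^\delta_0,\psi^\delta_1,\dots$. The sentences from true stages remain and are persistent. Any other persistent member follows from a later one of them, so it also lies in $C(\delta)$.
\end{proof}

We can now determine the power of each level from the second onwards.

\begin{theorem}\label{thm:levels}
Let $n\geq2$. Under the numerical valuation, with $\otimes=\mathit{sum}$ and $\oplus=\mathit{max}$, an inference relation $C$ is expressed at level $n$ by a finite theory iff it is $\Sigma^0_{n+2}$. In that case, some theory $\T_\Pi$ expresses $C$ at every level $k\geq n$.
\end{theorem}
\begin{proof}
Suppose that a finite theory expresses $C$ at level $n$. Since $C(\alpha)$ is consistent and contains $\alpha$, the unique $\mathfrak O$ is admissible and $\mathcal F^n$ is defined. Proposition~\ref{prop:upper}(2) shows that $C$ is $\Sigma^0_{n+2}$.

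Conversely, let $C$ be $\Sigma^0_{n+2}$, and take the sequences of Lemma~\ref{lem:persistent}. Their graph is $\Sigma^0_{n+1}$, so there is a $\Pi^0_n$ set $P$ with
\[
\delta\text{ is consistent and }\psi^\delta_s=\psi\iff\exists w\ \langle\delta,s,\psi,w\rangle\in P.
\]
The set $P'=\{\langle\delta,s\rangle\mid\delta\text{ is consistent and }\psi^\delta_s\text{ is persistent}\}$ is $\Pi^0_{n+1}$. Lemma~\ref{lem:sets} gives gates $f$ for $P$ that are correct from step $n-1$. It also gives gates $f'$ for $P'$ that are all on at step $n-1$ and are correct from step $n$. Add the parts of Lemma~\ref{lem:premise} and, for all $\delta,s,\psi,w$, the output
\[
\bigl(c_{n-1}\wedge\mu_\delta\wedge f_{\langle\delta,s,\psi,w\rangle}\wedge f'_{\langle\delta,s\rangle},\ \ \psi,\ \ s\bigr).
\]

We follow the run on $\{\alpha\}$ by induction on the step. Before step $n$, and in particular at step $1$, no output is active. At step $n$, the pairs of content and grade of the active outputs are exactly the $(\psi^\alpha_s,s)$ with $s\in\N$. At later steps they are exactly those with $\psi^\alpha_s$ persistent. In every case, Lemma~\ref{lem:network}(3) shows that the step is clean.

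Let $k\geq n$, and let $r$ be an active output of grade $s$ with $\psi^\alpha_s$ persistent. Suppose that $r$ has least grade in a conflict $K$. Its content is consistent, so $K$ contains another rule. That rule is an output of some grade $t\geq s$, and its content $\psi^\alpha_t$ entails $\psi^\alpha_s$. Then $\beta[K\setminus\{r\}]$ is already inconsistent, contradicting minimality. Hence $r\in U_k$.

The gates $f'$ are correct at step $k$. So the condition of an active output of grade $s$ holds at step $k$ iff $\psi^\alpha_s$ is persistent. The other outputs are therefore unsupported, even if they lie in $U_k$. Thus the contents of the outputs in $S_k$ are exactly the persistent members of the sequence. By Lemma~\ref{lem:network}(4) and Proposition~\ref{prop:simulation}, the $L$-sentences of $\mathcal F^k$ form $C(\alpha)$.
\end{proof}

\begin{cor}\label{cor:strict}
Let $L$ contain a constant, a unary function, and a unary predicate. Under the numerical valuation, finite theories express strictly more inference relations at level $n+1$ than at level $n$, for every $n\geq2$. Moreover, some finite theory expresses, at all levels $k\geq2$, a relation that violates both cut and cautious monotony.
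\end{cor}
\begin{proof}
Let $p_0,p_1,\dots$ be a computable sequence of distinct ground atoms of $L$, and let $J$ be $\Sigma^0_{n+3}$-complete. Put $C(\alpha)=\Cn\{p_i\mid i\in J\}$ for valid $\alpha$, and $C(\alpha)=\Cn(\alpha)$ otherwise. This relation is $\Sigma^0_{n+3}$ but not $\Sigma^0_{n+2}$.

For the second claim, put $C(\tru)=\Cn(p_0\wedge p_1)$ and $C(p_0)=\Cn(p_0\wedge\neg p_1)$, and use $\Cn$ on all other equivalence classes. This relation is $\Delta^0_2$. We have $p_0\in C(\tru)$, but neither of $C(\tru)$ and $C(p_0)$ contains the other.
\end{proof}

So the cut and cautious monotony properties reported in \cite{ei} do not extend to arbitrary premises added to the top theory under this valuation.

We turn to the open valuation. Say that $C$ is \emph{contained in} $C'$ if $C(\alpha)\subseteq C'(\alpha)$ for all consistent $\alpha$.

\begin{theorem}\label{thm:open}
Under the open valuation, an inference relation $C$ is expressed at some level by a finite theory iff it is $\Pi^1_1$ and is contained in an arithmetical inference relation.
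\end{theorem}
\begin{proof}
Suppose that a finite $\T$ expresses $C$ at level $n$. Then $C$ is $\Pi^1_1$ by Proposition~\ref{prop:upper}(1). Since $C(\alpha)$ contains $\alpha$ and is consistent, the filters $\mathcal F^n$ are defined for all admissible $\mathfrak O$, and $\T\cup\{\alpha\}$ generates a proper filter. Admissibility imposes finitely many jointly consistent order atoms, which do not depend on $\alpha$. Fix a computable linear order satisfying them, and let $C'(\alpha)$ be the set of $L$-sentences in the corresponding $\mathcal F^n$. By Observation~\ref{obs:proper} and Proposition~\ref{prop:upper}(1), $C'$ is an arithmetical inference relation. It contains $C$.

Conversely, let $C$ be $\Pi^1_1$ and contained in an arithmetical $C'$. The statement ``$E$ is a consistent, deductively closed superset of $C(\delta)$'' is $\Sigma^1_1$, because that class is closed under number quantifiers. Write it as $\exists Y\,R(\delta,E,Y)$ with $R$ arithmetical. Let $\delta^*$ be the least sentence equivalent to $\delta$. Split $X$ into its even and odd parts $E$ and $Y$, and for consistent $\delta$ put
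\[
D(\delta,X)=\begin{cases}E&\text{if }R(\delta^*,E,Y),\\ C'(\delta)&\text{otherwise.}\end{cases}
\]
Every $D(\delta,X)$ is a consistent, deductively closed superset of $C(\delta)$, and one of them equals $C(\delta)$. Hence $\bigcap_X D(\delta,X)=C(\delta)$.

The set $\{\langle\delta,\phi\rangle\mid\delta\text{ is consistent and }\phi\in D(\delta,X)\}$ has a fixed arithmetical definition in $X$. By Lemma~\ref{lem:sets}, it has gates $f$ that are correct from some step $j\geq2$, under every order. Add the parts of Lemma~\ref{lem:premise} and the outputs
\[
(c_j\wedge\mu_\delta\wedge f_{\langle\delta,\phi\rangle},\ \ \delta\wedge\phi,\ \ 0).
\]
No output is active before step $j+1$. From then on, the contents of the active outputs entail $\alpha$ and axiomatize the consistent set $D(\alpha,X)$. So all steps are clean, no output lies in a conflict, and every active output is supported. By Proposition~\ref{prop:simulation}, the $L$-sentences of $\mathcal F^{j+1}$ form $D(\alpha,X)$. Every $X$ arises from some $\mathfrak O$, so the translation expresses $C$ at level $j+1$.
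\end{proof}

\subsection{The Limits of the Unification}

By a \emph{computable translation} of a decision problem, we mean a computable map from its instances to triples $(\T,n,\phi)$, with $\T$ finite or given by a c.e.\ index, such that the answer is yes iff $\T\gcon^n\phi$. We also allow the level to be quantified, as in ``at some level'', ``at every level'', or ``at all sufficiently large levels''.

\begin{cor}\label{cor:limits}\leavevmode
\begin{enumerate}\itemsep0pt
\item Under the numerical valuation, there is no computable translation of support in all complete structures of a computable argument system. Nor is there one of truth in all stable models of a finite predicate logic program.
\item There is no computable translation of entailment under first-order circumscription with varying predicates. This holds for both free valuations, and for any $\G$ language under any fixed valuation with a hyperarithmetical code $V$.
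\end{enumerate}
\end{cor}
\begin{proof}
(1) There is only one ultrafilter. By Proposition~\ref{prop:upper}(1), graded consequence is computable from $\emptyset^{(\omega)}$, so every translatable problem is hyperarithmetical.

Given a non-empty computable tree of finite sequences of natural numbers, take its nodes as formulas and its root as a base fact. Add $\sigma\Rightarrow\tau$ for every child $\tau$ of $\sigma$. Add $\sigma\to\neg\tau$ for distinct nodes of equal length, and $\sigma\to l_{|\sigma|}$ for every node. Let $\Phi=\{l_m\mid m\in\N\}$. A complete structure supports exactly one node of each length, together with its ancestors. So a complete structure exists iff the tree has an infinite path, which is a $\Sigma^1_1$-complete property. A formula with no argument is supported in all complete structures iff there are none.

The existence of a stable model of a finite predicate program is also $\Sigma^1_1$-complete \cite{mnr}, and the same argument applies with a fresh atom.

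(2) By Proposition~\ref{prop:upper}(1), every translatable problem is $\Pi^1_1$. Schlipf's theorem \cite{schlipf87} excludes this for countably infinite models. The following direct argument needs no restriction on the models.

Take uniformly computable binary relations $\rho_e$ on $\N$ whose ill-foundedness problem is $\Sigma^1_1$-complete. Define $\rho_e$ by an arithmetical formula with its quantifiers relativized to a new predicate $N$. Let $\theta_e$ be the conjunction of Robinson arithmetic, the statement that $N$ contains $0$ and is closed under successor, and
\[
\neg p\supset\text{``$J$ is a non-empty subset of $N$ with no $\rho_e$-minimal element''}.
\]
Minimize $N$ and the atom $p$, let $J$ vary, and fix the arithmetical symbols.

If $\rho_e$ is well founded, then the standard model with $p$ true is minimal. If it is ill founded, then no model with $p$ true is minimal: we can shrink $N$ to the standard numbers, make $p$ false, and choose a suitable $J$. So $\neg p$ holds in all minimal models iff $\rho_e$ is ill founded. This problem is not $\Pi^1_1$.
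\end{proof}

\section{Conclusion}\label{sec:conc}

For finite first-order theories under free valuations, the universality that Ehab and Ismail sought holds in a precise form. With an open order of grades and one guard atom, a single telescoping step represents all $\Sigma^1_1$ formalisms, and no number of steps represents any other. Without the guard, the expressible inference relations are the $\Pi^1_1$ ones contained in an arithmetical one. With numerical grades fused by sum and maximum, level $n\geq2$ gives exactly the $\Sigma^0_{n+2}$ inference relations. Infinite argument systems therefore need the ultrafilter in the semantics of $\G$, while unrestricted first-order circumscription lies outside both versions.

We have not characterized level $1$ of the numerical valuation, or the separate levels of the open valuation without a guard. For languages that quantify over propositions or grades, we have proved only the upper bound of Proposition~\ref{prop:upper}(1) and its consequence for circumscription.

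\end{document}
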